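\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\bm{W}}

\title{No Muon Schedule Adapts to Both H\"older Smoothness and Heavy Tails: All Attainable Rates in Nonconvex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With suitable step sizes and batch sizes, Muon converges on nonconvex empirical risks that have $\nu$-H\"older gradients and noise with a bounded $\pp$-th moment. We determine how fast it can converge when its schedule is chosen without knowing $\nu$ and $\pp$. When both are known, it reaches a gradient norm of order $S^{-1/\kappa}$ from $S$ samples, where $\kappa=1+1/\nu+\pp/(\pp-1)$, and we prove that no optimizer using uniform samples does better. For an arbitrary set of candidate pairs $(\nu,\pp)$, we then characterize the rate exponents that one schedule can attain simultaneously. If $S$ is known in advance, the optimal exponents are attainable together if and only if the set is totally ordered. Thus either parameter can be unknown at no polynomial cost, but not both. If $S$ is unknown, a schedule is optimal for at most one pair.
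\end{abstract}

\section{Introduction}
\subsection{Background}
Muon \citep{jordan} updates a weight matrix along the orthogonalized momentum of mini-batch gradients. \citet{iiduka} analyzed it for empirical risk minimization (ERM) under two weak conditions: the losses have $\nu$-H\"older gradients, $\nu\in(0,1]$, and the noise has a bounded $\pp$-th moment, $\pp\in(1,2]$. For step sizes $\eta_t$, batch sizes $b_t$, and no momentum, that analysis gives
\begin{align}\label{source}
\min_{t<T}\E\|\nabla f(\W_t)\|
=O\left(\frac{1+\sum_{t<T}\eta_t^{1+\nu}+\sum_{t<T}\eta_tb_t^{-(\pp-1)/\pp}}{\sum_{t<T}\eta_t}\right).
\end{align}

For $\nu=1$, the optimal gradient norm after $S$ samples has order $S^{-(\pp-1)/(3\pp-2)}$ \citep{zhang20,hubler25,liu}. \citet{zhanglin} and \citet{hubler26} proved matching bounds in the spectral geometry of Muon, and \citet{fatkhullin} proved lower bounds specific to stochastic gradient descent (SGD). These optimal rates are obtained by tuning the method to $\pp$. Without $\pp$, the schedules of \citet{hubler25} and \citet{liu} give the slower rate $S^{-(\pp-1)/(2\pp)}$; see also \citet{fradin}. For deterministic convex problems, in contrast, one schedule of normalized gradient descent serves every $\nu$ \citep{orabona,takezawa}.

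\subsection{Motivation}
An advantage of Muon emphasized by \citet{iiduka} is that it needs no relation between $\nu$ and $\pp$, which a user could not check. However, the example schedule in that paper, $\eta_t\propto(t+1)^{-a}$ with $(1+\nu)a>1$, uses $\nu$. It avoids using $\pp$ through geometrically growing batches, so $S$ samples allow only $O(\log S)$ updates. This raises two questions. Can \eqref{source} be improved when the two exponents are known? Can a better schedule, or a better analysis, keep the best rate when they are not?

\subsection{Main results}
For a pair $\theta=(\nu,\pp)$, put
\begin{align*}
u\coloneqq\frac1\nu\geq1,\qquad v\coloneqq\frac{\pp}{\pp-1}\geq2,\qquad\kappa\coloneqq1+u+v.
\end{align*}

\subsubsection{Known exponents}
Tuning \eqref{source} gives the rate $T^{-\nu/(1+\nu)}$ in iterations and $S^{-1/\kappa}$ in samples. Theorem \ref{thm:minimax} shows that no randomized optimizer improves the first rate with exact gradients, or the second with uniform samples, even if it sees function values. The chain of \citet{carmon} does not yield this for $\nu<1$, because its H\"older constant grows with its length. We replace it with a binary tree. \citet{zhousuzuki} study the one-dimensional H\"older problem.

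\subsubsection{Unknown exponents}
Our main result, Theorem \ref{thm:main}, concerns an arbitrary set $\mathcal P$ of pairs. It gives a necessary and sufficient condition on a function $r$ for one schedule to attain the rate $S^{-r(\theta)+o(1)}$ at every $\theta\in\mathcal P$. Schedules need not be monotone or bounded. The theorem has the following consequences.

\begin{itemize}
\item If the schedule may depend on the budget $S$, it can attain the exponent $1/\kappa$ throughout $\mathcal P$ if and only if $\mathcal P$ is totally ordered coordinatewise (Corollary \ref{cor:chain}). For $\nu=1$, the \emph{decreasing} batch size $b_t\approx S/(t\log S)$ attains $S^{-(\pp-1)/(3\pp-2)}$, up to logarithms, for all $\pp$ at once.
\item If the schedule is horizon-free, that is, independent of $S$, then optimality at one pair determines the best possible rate at every other pair (Corollary \ref{cor:rigid}). For $\nu=1$, optimality at $\pp=2$ makes the exponent $(\pp-1)/(2\pp)$ unimprovable.
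\item With a known budget, one schedule has sample complexity exponent at most $\kappa+15$ for every pair. No horizon-free schedule has a bounded excess over $\kappa$ (Corollary \ref{cor:all}).
\end{itemize}

For example, take the pair with $\nu=1$ and the pair with $\pp=2$ that share a value $\kappa>4$. Reaching accuracy $\epsilon$ for both requires $\epsilon^{-\kappa-E+o(1)}$ samples, with the following excess $E$ (Corollary \ref{cor:two}).
\begin{center}
\begin{tabular}{lccc}
\toprule
Schedules & known budget & horizon-free & power-law\\
\midrule
Best excess $E$ & $(\kappa-4)/(\kappa-1)$ & $2\sqrt\kappa+O(1)$ & $\kappa-4$\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection{Scope and earlier techniques}
Theorem \ref{thm:main} concerns the optimizer of \citet{iiduka}: a single run with a deterministic schedule, a fixed momentum parameter, and exact orthogonalization. It does not cover momentum tending to one, schedules that react to the gradients, or grid search with restarts \citep{attia}. \citet{carmonhinder} study a price of adaptivity for general algorithms in the convex case.

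Our hard instance for Muon combines three known devices. These are interpolation along a prescribed trajectory \citep{cartis,hubler24}, skewed noise that misleads sign descent \citep{karimireddy}, and the embedding of sign descent into Muon \citep[e.g.,][]{tao}. The new step is to apply them at all distance scales of an arbitrary schedule at once, in a way that matches \eqref{source}.

\subsection*{Notation and definitions}
Let $[N]\coloneqq\{1,\dots,N\}$ and $z_+\coloneqq\max\{z,0\}$. We write $\|\cdot\|$ and $\bullet$ for the Frobenius or Euclidean norm and inner product, and $[G]_\nu$ for the least $\nu$-H\"older constant of a map $G$. We repeatedly use the implication
\begin{align}\label{interp}
\sup\|G\|\leq B\ \text{ and }\ [G]_1\leq B/\rho\quad\Longrightarrow\quad[G]_\nu\leq2B\rho^{-\nu}.
\end{align}
Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'>0$ on $(0,1)$. Positive constants $c,C$ may change from line to line. They depend only on $\theta$, the momentum parameter $\beta$, and the number $n$ of columns.

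\section{H\"older-Smooth ERM with Unknown Exponents}
\subsection{Assumptions and attainable rates}
Let $f=\frac1N\sum_{i=1}^Nf_i$ on $\R^{m\times n}$, where $m\geq n\geq2$. Indices are sampled independently and uniformly from $[N]$. Let $\mathcal F_\theta$ be the class of such problems, with arbitrary $N$, that satisfy the following normalized form of the assumptions of \citet{iiduka}.

\begin{assumption}\label{assum}
(A1) Every $f_i$ is differentiable and bounded below, and $\frac1N\sum_i[\nabla f_i]_\nu\leq1$.

(A2) For all $\W$, $\frac1N\sum_i\|\nabla f_i(\W)-\nabla f(\W)\|^\pp\leq1$.

(A3) $f(\bm0)-\inf f\leq1$.
\end{assumption}

A \emph{schedule} is a deterministic sequence $(\eta_t,b_t)_{t\geq0}$ in $(0,\infty)\times\mathbb N$. Fix $\beta\in[0,1)$, let $\W_0=\bm M_{-1}=\bm0$, and let $\bm G_t$ be the mean of $b_t$ sampled gradients at $\W_t$.
\begin{align*}
\text{[Muon]}\qquad
&\bm M_t=\beta\bm M_{t-1}+(1-\beta)\bm G_t,\\
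&\bm O_t\in\operatorname*{argmin}\{\|\bm O-\bm M_t\|\colon\bm O^\top\bm O=\bm I_n\},\\
&\W_{t+1}=\W_t-\eta_t\bm O_t.
\end{align*}
Equivalently, $\bm O_t$ maximizes $\bm M_t\bullet\bm O$ under the same constraint. Ties may be broken by any measurable rule. For a budget $S$, define
\begin{align*}
T(S)\coloneqq\max\Big\{T\colon\sum_{t<T}b_t\leq S\Big\},\qquad
R_\theta(S)\coloneqq\sup_{\mathcal F_\theta}\ \min_{t\leq T(S)}\E\|\nabla f(\W_t)\|.
\end{align*}

\begin{defn}
Let $\mathcal P\subset(0,1]\times(1,2]$. A function $r\colon\mathcal P\to(0,1]$ is \emph{attainable horizon-free} if one schedule satisfies $R_\theta(S)\leq S^{-r(\theta)+o(1)}$ as $S\to\infty$ for each $\theta\in\mathcal P$. It is \emph{attainable with a known budget} if this holds for a schedule that may depend on $S$, but not on $\theta$. The $o(1)$ term may depend on $\theta$.
\end{defn}

\subsection{A useful upper bound}
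The next proposition is a finite-horizon form of the momentum bound of \citet{iiduka}. Its error recursion goes back to \citet{cutkosky}.

\begin{prop}\label{prop:upper}
Let $V_T\coloneqq\eta_0+\sum_{t=1}^{T-1}(\eta_t-\eta_{t-1})_+$. For every problem in $\mathcal F_\theta$,
\begin{align*}
\sum_{t<T}\eta_t\E\|\nabla f(\W_t)\|\leq C\Big(1+V_T+\sum_{t<T}\eta_t^{1+\nu}+\sum_{t<T}\eta_tb_t^{-1/v}\Big).
\end{align*}
\end{prop}

For $\epsilon\leq1$, the choices $\eta_t=\epsilon^u$, $b_t=\lceil\epsilon^{-v}\rceil$, and $T=\lceil\epsilon^{-1-u}\rceil$ give error $O(\epsilon)$ from at most $4\epsilon^{-\kappa}$ samples. This is the rate $S^{-1/\kappa}$.

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By (A1), $f(\W+\bm D)\leq f(\W)+\nabla f(\W)\bullet\bm D+\|\bm D\|^{1+\nu}$. Taking $\|\bm D\|=1$ and using (A3) gives $\|\nabla f(\bm0)\|\leq2$. Let $\bm E_t\coloneqq\bm M_t-\nabla f(\W_t)$. The nuclear norm $\bm M_t\bullet\bm O_t$ is at least $\|\bm M_t\|$, and $\|\bm O_t\|=\sqrt n$. Hence,
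\begin{align}\label{descent}
f(\W_{t+1})\leq f(\W_t)-\eta_t\|\nabla f(\W_t)\|+2\sqrt n\,\eta_t\|\bm E_t\|+n\eta_t^{1+\nu}.
\end{align}
Under (A2), \citet[Proposition 2.1]{iiduka} gives $\E\|\bm G_t-\nabla f(\W_t)\|^\pp\leq2^{2-\pp}b_t^{1-\pp}$. Unrolling the momentum therefore yields
\begin{align*}
\E\|\bm E_t\|\leq2\beta^t+\sqrt n\sum_{i=1}^t\beta^i\eta_{t-i}^\nu+2\sum_{i=0}^t\beta^ib_{t-i}^{-1/v}.
\end{align*}
We have $\eta_t\leq V_T$ for $t<T$. For fixed $i$, H\"older's inequality and $b_t\geq1$ give, respectively,
\begin{align*}
\sum_{i\leq t<T}\eta_t\eta_{t-i}^\nu\leq\sum_{t<T}\eta_t^{1+\nu},\qquad
\sum_{i\leq t<T}\eta_tb_{t-i}^{-1/v}\leq\sum_{t<T}\eta_tb_t^{-1/v}+iV_T.
\end{align*}
Summing the expectation of \eqref{descent} and using $\sum_i(i+1)\beta^i<\infty$ proves the claim.
\end{proof}

\section{Muon with an Arbitrary Schedule}
\subsection{Ascent property}
Let $A_t\coloneqq\sum_{s<t}\eta_s$, and associate step $t$ with the interval $[A_t,A_{t+1}]$. For each integer $j\geq0$ such that $(A_t)$ reaches $2^j$, define
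\begin{align*}
\tau_j\coloneqq\min\{t\colon A_t\geq2^j\},\qquad S_j\coloneqq\sum_{t<\tau_j}b_t.
\end{align*}
Let $k_j$ be the least number of steps whose intervals cover a part of $[0,2^j]$ of length at least $2^{j-6}$. Then $1\leq k_j\leq\tau_j\leq S_j$, and these numbers depend only on the schedule. We regard $2^j/k_j$ and $S_j/k_j$ as the effective step size and batch size at distance $2^j$.

The following lemma says that accuracy $2^{-a}$ requires a whole window of $a$ consecutive scales with small effective steps and large effective batches. Without such a window, Muon can be made to climb, and it then spends its remaining steps descending a gentle slope.

\begin{lem}\label{lem:ascent}
Let $S$ be sufficiently large in terms of $\beta$, let $\ell\coloneqq\lceil\log_2S\rceil$, and let $0<a\leq\log_2S$. There is $c=c(\theta)>0$ such that, if a schedule satisfies $R_\theta(S)<c\,2^{-a}\ell^{-5}$, then some integer $J\in[a,\ell]$ has $S_J\leq S$ and, with $d\coloneqq J-a$,
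\begin{align}\label{window}
k_j\geq2^{j+u(j-d)},\qquad S_j\geq k_j2^{v(j-d)}\qquad\text{for all integers }j\in[d,J].
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:ascent}]
Suppose that no such $J$ exists. Put $T\coloneqq T(S)\leq S$ and $\epsilon\coloneqq2^{-a}\ell^{-5}$, and assume $\ell\geq10$. Below, $j$ ranges over the integers with $0\leq j\leq\ell$ and $2^j\leq A_T$. These satisfy $S_j\leq S$.

\emph{Step 1: The problem.} Let $\pi_j\coloneqq k_j/(\ell^4S_j)$, and choose $N$ so that every $\pi_jN$ is an integer. Let $x$ and $y$ be the $(1,1)$ and $(2,2)$ entries of $\W$. Define
\begin{align*}
g(x)&\coloneqq\sum_{t<T}\eta_t\min\{1,\eta_t^\nu\}\,\psi\Big(\frac{x-A_t}{\eta_t}\Big),
&q_j(y)&\coloneqq2^j\pi_j^{1/v}\psi(2^{2-j}y-1),\\
\Phi(x,y)&\coloneqq g(x)+\sum_jq_j(y)-\epsilon(x+y),
&\Psi(z)&\coloneqq\int_0^z\psi(s+5)\,\mathrm ds,
\end{align*}
and
\begin{align*}
f_i(\W)\coloneqq\Psi(\Phi(x,y))+\sum_j\Big(\frac{\mathbf 1[i\leq\pi_jN]}{\pi_j}-1\Big)q_j(y).
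\end{align*}
Then $f=\Psi\circ\Phi\geq-5$ and $f(\bm0)=0$. Each $q_j$ is bounded, so each $f_i$ is bounded below.

The function $g'$ is bounded by $C$ and vanishes at every $A_t$. Applying \eqref{interp} on each step interval thus gives $[g']_\nu\leq C$. The functions $q_j'$ vanish outside the disjoint intervals $(2^{j-2},2^{j-1})$, and they satisfy $0\leq q_j'\leq C\pi_j^{1/v}$ and $[q_j']_\nu\leq C2^{-j\nu}$. Hence $\nabla\Phi$ is bounded and H\"older, $\Psi'\circ\Phi$ is bounded and Lipschitz, and $[\nabla f]_\nu\leq C$.

For a uniform index $i$, the coefficient of $q_j$ in $f_i-f$ has mean absolute value at most $2$ and $\pp$-th absolute moment at most $2\pi_j^{1-\pp}$. It follows that $\frac1N\sum_i[\nabla f_i]_\nu\leq C$. Since $\pp/v=\pp-1$, the left side of (A2) is also at most $C$. Dividing all losses by a constant $C_0=C_0(\theta)$ therefore gives a problem in $\mathcal F_\theta$. Such a division leaves the set of admissible $\bm O_t$ unchanged, so we analyze the undivided losses.

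We need two bounds on the nondecreasing function $g$. For $t\leq T$,
\begin{align}\label{bump}
g(A_t)\geq A_t-S,\qquad g(A_{\tau_j})\geq2^{j-14}\min\{1,(2^j/k_j)^\nu\}.
\end{align}
The first holds because steps shorter than $1$ have total length at most $S$. For the second, take $k_j$ steps as in the definition of $k_j$. They precede $\tau_j$, and those of length at least $2^{j-7}/k_j$ have total length at least $2^{j-7}$.

\emph{Step 2: A good event.} Let $w\coloneqq\ell^2$, and let $Y_j$ count the indices at most $\pi_jN$ among the first $S_j$ samples. Since $\E Y_j=k_j/\ell^4$, Markov's inequality shows that the event
\begin{align}\label{good}
wY_j<k_j\quad\text{for all }j
\end{align}
has probability at least $1-(\ell+1)/\ell^2\geq1/2$. On this event, we prove by induction on $t\leq T$ that
\begin{align}\label{induct}
x_t=A_t,\qquad\tfrac34A_t\leq y_t\leq A_t,\qquad\Phi(x_t,y_t)\geq-4.
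\end{align}
This is clear for $t=0$. Assume it at all times $s<t$.

\emph{Step 3: The position at time $t$.} For $s<t$, we have $\Psi'(\Phi(x_s,y_s))=1$. The only entries of $\nabla f_i(\W_s)$ that can be nonzero are
\begin{align}\label{grads}
\partial_xf_i=-\epsilon,\qquad
\partial_yf_i=-\epsilon+\sum_j\mathbf 1[i\leq\pi_jN]\frac{q_j'(y_s)}{\pi_j}\leq C\ell^4S.
\end{align}
Thus $\bm M_s$ is diagonal. The entries of $\bm O_s$ lie in $[-1,1]$, and maximality of $\bm M_s\bullet\bm O_s$ forces an entry $-1$ wherever $\bm M_s$ is negative. Therefore $x_t=A_t$ and $y_t\leq A_t$.

Call a step $s<t$ \emph{$j$-marked} if $y_s\in(2^{j-2},2^{j-1})$ and its batch contains an index at most $\pi_jN$. Call it \emph{$j$-spoiled} if one of the steps $s-w+1,\dots,s$ is $j$-marked. If $s$ is not spoiled for any $j$, then \eqref{grads} gives
\begin{align*}
(\bm M_s)_{22}\leq-(1-\beta)\epsilon+C\beta^w\ell^4S<0
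\end{align*}
for large $S$, because $\epsilon\geq\ell^{-5}/S$ and $w=\ell^2$. Such a step has $y_{s+1}=y_s+\eta_s$.

If $s$ is $j$-marked, then $A_s\leq\frac43y_s<\frac23\cdot2^j$, so $s<\tau_j$. Consequently, at most $Y_j$ steps are $j$-marked. If there is one, \eqref{good} gives $w<k_j$. The $w$ consecutive steps starting at a $j$-marked step then cover less than $2^{j-6}$ of $[0,2^j]$. They start before $\frac23\cdot2^j$, so their intervals lie entirely in $[0,2^j]$. Fewer than $k_j$ steps are $j$-spoiled, and hence their total length is less than $2^{j-6}$.

A $j$-spoiled step exists only if $2^{j-2}<A_t$. The total length of all spoiled steps is thus at most $\sum_{2^j<4A_t}2^{j-6}\leq A_t/8$. This gives $y_t\geq A_t-2A_t/8=\frac34A_t$.

\emph{Step 4: The height at time $t$.} Suppose that $\Phi(x_t,y_t)<-4$. Then
\begin{align}\label{fail}
4+g(A_t)+\sum_jq_j(y_t)<2\epsilon A_t.
\end{align}
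Together with \eqref{bump}, this implies $2/\epsilon<A_t<2S$. Hence $J\coloneqq\lfloor\log_2A_t\rfloor$ lies in $[a,\ell]$, and $S_J\leq S$. With $d=J-a$, the right side of \eqref{fail} is less than $4\ell^{-5}2^d$. For $j\leq J$, we have $\tau_j\leq t$ and $y_t\geq2^{j-1}$, so $q_j(y_t)=2^j\pi_j^{1/v}$. Now \eqref{bump}, \eqref{fail}, and $\ell\geq10$ give
\begin{align*}
\min\{1,(2^j/k_j)^\nu\}<2^{d-j},\qquad(k_j/S_j)^{1/v}<2^{d-j}.
\end{align*}
For $j\geq d$, these imply \eqref{window}, contrary to our supposition. This proves \eqref{induct}.

On the event \eqref{good}, we therefore have $\partial_xf(\W_t)=-\epsilon$ for all $t\leq T$. Hence $R_\theta(S)\geq\epsilon/(2C_0)$, which proves the lemma with $c=1/(2C_0)$.
\end{proof}

\subsection{Attainable convergence rates}
Let $\mathcal S\coloneqq\{1\}$ in the known-budget case and $\mathcal S\coloneqq(0,\infty)$ in the horizon-free case. A \emph{task} is a pair $i=(\theta_i,s_i)\in\mathcal P\times\mathcal S$. We write $u_i,v_i,\kappa_i$ for the parameters of $\theta_i$.

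\begin{defn}
A \emph{layout} for $r$ assigns to every task an open interval $I_i=(d_i,e_i)$, with $d_i\geq0$ and length $|I_i|=s_ir(\theta_i)$, such that all tasks $i,i',i''$, not necessarily distinct, satisfy
\begin{align}\label{layout}
x+u_i(x-d_i)+v_{i'}(x-d_{i'})\leq s_{i''}\qquad\text{whenever }x\in I_i\cap I_{i'}\text{ and }x<e_{i''}.
\end{align}
\end{defn}

\begin{thm}\label{thm:main}
Let $m\geq n\geq2$ and $\beta\in[0,1)$. In both the known-budget case and the horizon-free case, a function $r\colon\mathcal P\to(0,1]$ is attainable if and only if it has a layout.
\end{thm}

To interpret \eqref{layout}, read task $i$ as a request for error $S^{-|I_i|}$ within $S^{s_i}$ samples. When Muon has traveled a distance $S^x$, task $i$ needs steps of size at most $S^{-u_i(x-d_i)}$, and task $i'$ needs batches of size at least $S^{v_{i'}(x-d_{i'})}$. The left side of \eqref{layout} is the exponent of the resulting cost. That cost must fit the budget of every unfinished task $i''$.

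Taking $i'=i$ and $x\uparrow e_i$ in \eqref{layout} gives a useful special case:
\begin{align}\label{endpoint}
e_i\leq e_{i''}\quad\Longrightarrow\quad d_i+\kappa_i|I_i|\leq s_{i''}.
\end{align}
In particular, $e_i\leq s_i$ and $r(\theta)\leq1/\kappa$.

\subsubsection{Upper convergence bound}
\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Given a layout, define
\begin{align*}
h_1(x)\coloneqq\sup_{i\colon x\in I_i}u_i(x-d_i),\qquad h_2(x)\coloneqq\sup_{i\colon x\in I_i}v_i(x-d_i),
\end{align*}
where an empty supremum is $0$. By \eqref{layout} and $e_i\leq s_i$, both functions are finite, and
\begin{align}\label{cost}
x+h_1(x)+h_2(x)\leq s_i\qquad(0\leq x<e_i).
\end{align}
For a parameter $\Lambda>0$, build a schedule from stages $j=0,1,\dots$. With $H_j\coloneqq\lceil2^{\Lambda h_1(j/\Lambda)}\rceil$, stage $j$ consists of $2^jH_j$ steps of size $1/H_j$ and batch size $B_j\coloneqq\lceil2^{\Lambda h_2(j/\Lambda)}\rceil$.

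Fix a task $i$, and let $z\coloneqq\Lambda s_i$ and $J\coloneqq\lceil\Lambda e_i\rceil\leq z+1$. By \eqref{cost}, the stages $j<J$ use at most $4(z+1)2^z$ samples. Their step sizes sum to $2^J-1\geq2^{\Lambda e_i-1}$, and they have $V_T\leq J$. Stage $j$ contributes
\begin{align*}
2^j\big(H_j^{-1/u_i}+B_j^{-1/v_i}\big)\leq2\cdot2^{\Lambda d_i}
\end{align*}
to the two sums in Proposition \ref{prop:upper}. This bound is immediate for $j\leq\Lambda d_i$. Otherwise, it follows from $j/\Lambda\in I_i$ and the definition of $h_1,h_2$. We conclude that
\begin{align*}
R_{\theta_i}\big(4(z+1)2^z\big)\leq C(z+1)2^{-r(\theta_i)z}.
\end{align*}
Choose $z$ with $4(z+1)2^z=S$. With a known budget, take $\Lambda=z$ and $s_i=1$. In the horizon-free case, take $\Lambda=1$ and $s_i=z$, so that the schedule does not depend on $S$. In both cases, $R_\theta(S)=O(S^{-r(\theta)}\log^2S)$.
\end{proof}

A good iterate can also be selected without knowing $\theta$. At most $O(\log S)$ stages are completed. At the end of each, draw one earlier iterate with probability proportional to $\eta_t$. Divide $S$ additional samples equally among these candidates, and return the one with the smallest estimated gradient norm. This adds $O((\log S)^{1+1/v}S^{-1/v})$ to the expected error, which is negligible because $1/v>1/\kappa$.

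\subsubsection{Lower convergence bound}
\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
Let $r$ be attainable. For $\Lambda\in\mathbb N$, consider the schedule for the budget $2^\Lambda$, or the single schedule in the horizon-free case. For each task $i$, there are numbers $a_i(\Lambda)$ with $a_i(\Lambda)/\Lambda\to s_ir(\theta_i)$ such that Lemma \ref{lem:ascent} applies with $\theta=\theta_i$, $S=2^{\Lambda s_i}$, and $a=a_i(\Lambda)$ for all large $\Lambda$. Let $J_i(\Lambda)$ and $d_i(\Lambda)$ be the numbers it provides. For the finitely many other $\Lambda$, set $d_i(\Lambda)\coloneqq0$.

The sequence of families $(d_i(\Lambda)/\Lambda)_i$ lies in the compact product space $\prod_i[0,s_i+1]$. Let $(d_i)_i$ be a cluster point, and put $e_i\coloneqq d_i+s_ir(\theta_i)$.

Fix $i,i',i''$ and $x$ as in \eqref{layout}, and pass to a subsequence along which these three coordinates converge to $d_i,d_{i'},d_{i''}$. For large $\Lambda$, the integer $j=\lfloor x\Lambda\rfloor$ lies in the windows of both $i$ and $i'$, and $j\leq J_{i''}(\Lambda)$. We apply the first inequality of \eqref{window} to $i$ and the second to $i'$. Both involve the same $k_j$, so
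\begin{align*}
j+u_i(j-d_i(\Lambda))+v_{i'}(j-d_{i'}(\Lambda))\leq\log_2S_j\leq\log_2S_{J_{i''}(\Lambda)}\leq\Lambda s_{i''}.
\end{align*}
Dividing by $\Lambda$ and taking the limit proves \eqref{layout}.
\end{proof}

\section{The Price of Adaptation: Known Budget versus Horizon-Free}
\subsection{Simultaneous optimality}
\begin{cor}\label{cor:chain}
The function $r=1/\kappa$ is attainable on $\mathcal P$ with a known budget if and only if $\mathcal P$ contains no two pairs with $\nu<\nu'$ and $\pp>\pp'$.
\end{cor}

Adaptation thus has only a logarithmic cost when $\nu$ is known, when $\pp$ is known, or along the curve $\pp=1+\nu$. It has a polynomial cost on every set with nonempty interior.

\begin{proof}[Proof of Corollary \ref{cor:chain}]
By \eqref{endpoint}, the only possible intervals are $(0,1/\kappa)$. Condition \eqref{layout} becomes $1+u+v'\leq\max\{\kappa,\kappa'\}$ for all $\theta,\theta'\in\mathcal P$. This fails exactly when $u>u'$ and $v'>v$.
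\end{proof}

\begin{cor}\label{cor:rigid}
If $r$ is attainable horizon-free and $r(\theta_0)=1/\kappa_0$, then
\begin{align}\label{rigid}
r(\theta)\leq\frac1{\kappa_0}\min\Big\{1,\frac{u_0}u,\frac{v_0}v\Big\}\qquad(\theta\in\mathcal P).
\end{align}
One power-law schedule attains equality for all $\theta$. No horizon-free schedule attains the optimal exponent at two different pairs.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:rigid}]
By \eqref{endpoint}, the task $(\theta_0,s)$ has the interval $(0,s/\kappa_0)$. Let $(d,e)$ be the interval of $(\theta,1)$, and take $x\in(d,e)$ and $s>\kappa_0x$. In \eqref{layout}, put $(\theta,1)$ in one of the three positions and $(\theta_0,s)$ in the other two. As $s\downarrow\kappa_0x$, the three choices give
\begin{align*}
u(x-d)\leq u_0x,\qquad v(x-d)\leq v_0x,\qquad\kappa_0x\leq1.
\end{align*}
Letting $x\uparrow e$ proves \eqref{rigid}. Appendix \ref{app:power} gives equality. If also $r(\theta)=1/\kappa$, applying \eqref{rigid} in both directions yields $\kappa=\kappa_0$, and then $u=u_0$ and $v=v_0$.
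\end{proof}

\subsection{Two incomparable pairs}
Fix $\kappa>4$. Let $\theta_1$ have $(u,v)=(1,\kappa-2)$, and let $\theta_2$ have $(u,v)=(\kappa-3,2)$. The first is smooth with heavy tails, and the second is H\"older smooth with bounded variance.

\begin{cor}\label{cor:two}
The infimum of the numbers $E$ for which $r\equiv1/(\kappa+E)$ is attainable on $\{\theta_1,\theta_2\}$ is
\begin{enumerate}
\item[(i)] $(\kappa-4)/(\kappa-1)$ with a known budget;
\item[(ii)] $2\sqrt\kappa+O(1)$, as $\kappa\to\infty$, for horizon-free schedules;
\item[(iii)] $\kappa-4$ for the power-law schedules of Appendix \ref{app:power}.
\end{enumerate}
\end{cor}

The schedule behind (ii) alternates forever between phases with small steps and phases with large batches. For large $\kappa$, it nearly halves the complexity exponent of the best power law.

\begin{proof}[Proof of Corollary \ref{cor:two}]
(i) Measure lengths in units of $r$. The intervals are then $(d_1,d_1+1)$ and $(d_2,d_2+1)$, and the right side of \eqref{layout} is $\kappa+E$. The conditions with $i=i'$ say that $d_1,d_2\in[0,E]$. We may assume $E<1$, so the intervals overlap. Use $u$ from $\theta_2$ and $v$ from $\theta_1$, and let $x$ tend to the earlier right endpoint.

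If $d_2\leq d_1$, this gives $(\kappa-2)(2-E)\leq\kappa+E$, that is, $E\geq(\kappa-4)/(\kappa-1)$. If $d_1\leq d_2$, it gives $(\kappa-3)(1-E)\leq1+E$, which is stronger. Conversely, take $d_2=0$ and $d_1=E=(\kappa-4)/(\kappa-1)$. The condition just used holds, and the other mixed condition has left side at most $4$.

(ii) For the upper bound, let $q\coloneqq1+\kappa^{-1/2}$. Assign the intervals $(q^l,q^{l+1})$, $l\in\mathbb Z$, alternately to $\theta_1$ and $\theta_2$. Place a task of length $a$ at the left end of the first interval of its own pair that is long enough. If this interval starts at $q^l$, then $a>q^{l-2}(q-1)$. Overlapping tasks have the same pair and the same left endpoint. Hence, for $x<q^l+a$, the left side of \eqref{layout} is at most
\begin{align*}
q^l+\kappa\max\{a,q^{l-1}(q-1)\}\leq\Big(\frac{q^2}{q-1}+\kappa q\Big)a\leq(\kappa+2\sqrt\kappa+3)a.
\end{align*}
This is a layout for $E=2\sqrt\kappa+3$.

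For the lower bound, take any layout. Let $(d_k(a),e_k(a))$ be the interval of length $a$ belonging to the task $(\theta_k,(\kappa+E)a)$. By \eqref{endpoint},
\begin{align*}
\lambda\coloneqq\liminf_{a\to\infty}\min_k\frac{d_k(a)}a\in[0,E].
\end{align*}
Fix $q>(\kappa+E)/(\kappa+\lambda)$ and $k\neq k'$. For large $a$, we have $d_k(qa)+\kappa qa>(\kappa+E)a$, so \eqref{endpoint} forces $e_k(qa)>e_{k'}(a)$. If these two intervals overlap, use \eqref{layout} with $u$ from $\theta_2$, $v$ from $\theta_1$, and $x\uparrow e_{k'}(a)$. Since $e_{k'}(a)\geq a$, this yields
\begin{align*}
a+(\kappa-3)\big(a+e_{k'}(a)-d_k(qa)\big)\leq(\kappa+E)a.
\end{align*}
Whether or not they overlap, we obtain $d_k(qa)\geq d_{k'}(a)+a-\frac{E+2}{\kappa-3}a$. Divide by $a$, take the limit inferior, and let $q\downarrow(\kappa+E)/(\kappa+\lambda)$. Then
\begin{align*}
1-\frac{E+2}{\kappa-3}\leq\frac{\lambda(E-\lambda)}{\kappa+\lambda}\leq\frac{E^2}{4\kappa},
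\end{align*}
which implies $E\geq2\sqrt\kappa-O(1)$.

(iii) By Appendix \ref{app:power}, a power law attains $r$ at both pairs exactly when $r\kappa_0\leq1$, $r\kappa_0(\kappa-3)\leq u_0$, and $r\kappa_0(\kappa-2)\leq v_0$. Adding these gives $r(2\kappa-4)\leq1$. Equality is attained at $(u_0,v_0)=(\kappa-3,\kappa-2)$.
\end{proof}

\subsection{All pairs}
\begin{cor}\label{cor:all}
Let $\mathcal P=(0,1]\times(1,2]$.
\begin{enumerate}
\item[(i)] With a known budget, $r=1/(\kappa+E)$ is attainable for $E=15$ and for no constant $E<1$.
\item[(ii)] Every $r$ that is attainable horizon-free satisfies $(\kappa-1)r(\theta)\leq1-\sup_{\mathcal P}r$. In particular, $1/r(\theta)-\kappa$ is unbounded.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:all}]
(i) The negative statement follows from Corollary \ref{cor:two}(i) as $\kappa\to\infty$. For the positive one, define $\omega\colon(0,1)\to[0,1]$ as follows, for each $b=2^{-l}$ with $l\geq3$. It equals $1/2$ on $[4b,5b)\cup[6b,7b)$, rises linearly from $1/2$ to $1$ on $[5b,6b)$, and falls linearly from $1/2$ to $0$ on $[7b,8b)$.

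Given $\theta$, let $r=1/(\kappa+15)$, and choose such a $b$ in $[r,2r)$. Suppose that $\omega^\star\coloneqq u/(u+v)\geq1/2$. Take $e\in[5b,6b)$ with $\omega(e)=\omega^\star$, and put $d\coloneqq e-r\geq4b$. For $x\in(d,e)$,
\begin{align*}
\omega^\star\frac{x-d}r\leq\omega^\star-\frac{e-x}{2b}\leq\omega(x)\leq\omega^\star,\qquad1-x\geq1-16r=(u+v)r.
\end{align*}
Therefore
\begin{align*}
u(x-d)\leq(1-x)\omega(x),\qquad v(x-d)\leq(1-x)(1-\omega(x)).
\end{align*}
If $\omega^\star<1/2$, choosing $e\in[7b,8b)$ gives the same two inequalities by symmetry. Adding the first for $\theta$ to the second for $\theta'$ proves \eqref{layout}.

(ii) Let the interval of $(\theta,1)$ end at $e$, and let $r'\coloneqq r(\theta')$. The interval of $(\theta',e/r')$ has length $e$, so it ends no earlier. By \eqref{endpoint}, $(\kappa-1)r(\theta)\leq\min\{1,e/r'\}-e\leq1-r'$.
\end{proof}

\section{Arbitrary Optimizers}
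It remains to show that the benchmark $1/\kappa$ is not specific to Muon. Consider any randomized optimizer that makes $S$ adaptive queries and then returns a point $\widehat\W$. At a query $\W$, it receives $f_\xi(\W)$ and $\nabla f_\xi(\W)$ for a fresh uniform index $\xi$.

\begin{thm}\label{thm:minimax}
For every $\theta$, there is $c>0$ with the following property. For every $S\in\mathbb N$, every $m$ sufficiently large in terms of $S$, and every such optimizer, some problem in $\mathcal F_\theta$ satisfies
\begin{align*}
\E\|\nabla f(\widehat\W)\|\geq cS^{-1/\kappa}.
\end{align*}
If each query returns $f(\W)$ and $\nabla f(\W)$ instead, the bound holds with $cS^{-\nu/(1+\nu)}$.
\end{thm}

The iteration exponents $1-a$ of \citet{iiduka} approach $\nu/(1+\nu)$, so their supremum is optimal. We hide random directions and reveal them rarely, following \citet{carmon} and \citet{arjevani}. What changes is the function that carries these directions.

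\subsection{A H\"older-smooth chain}
Let $K\geq4$ be a power of two, let $\bm z_1,\dots,\bm z_K$ be unit vectors in $\R^D$, and write $\bm X=(\bm x_1,\dots,\bm x_K)\in(\R^D)^K$. Call $t$ \emph{locked} at $\bm X$ if $\|\bm x_t\|<1$ or $\bm z_t\bullet\bm x_t<\|\bm x_t\|/2$. This is an open condition on $\bm X$.

\begin{lem}\label{lem:chain}
There are functions $F,U$ of $\bm X$, also defined when some $\bm z_t$ are replaced by $\bm0$, with the following properties. The constants depend only on $\nu$.
\begin{enumerate}
\item[(i)] $F\geq0$, $F(\bm0)\leq CK$, and $[\nabla F]_\nu$, $|U|$, $\|\nabla U\|$, $[\nabla U]_\nu$ are at most $C$.
\item[(ii)] If $K-1$ is locked at $\bm X$, then $\|\nabla F(\bm X)\|\geq c$.
\item[(iii)] Suppose that all $s\geq t$ are locked at $\bm X$. Near $\bm X$, setting $\bm z_s=\bm0$ for all $s>t$ changes neither $F$ nor $U$. Setting $\bm z_s=\bm0$ for all $s\geq t$ does not change $F+U$.
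\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
\emph{Coordinates.} Put $\varrho=\|\bm x_t\|$, $\zeta=\bm z_t\bullet\bm x_t/\varrho$, and $\alpha_t\coloneqq1-\psi(\varrho-1)$. Define the smooth function
\begin{align*}
y_t(\bm x_t)\coloneqq\alpha_t\,\bm z_t\bullet\bm x_t+(1-\alpha_t)\varrho\,\big(2\psi(2\zeta-1)-1\big).
\end{align*}
It is linear for $\varrho\leq1$ and positively homogeneous for $\varrho\geq2$. We have $|y_t|\leq\varrho$. The chain rule gives $\|\nabla y_t\|\leq C$ and $\|\nabla^2y_t\|_{\mathrm{op}}\leq C/(1+\varrho)$, independently of $D$. Moreover,
\begin{align*}
\|\nabla y_t\|^2=(\partial_\varrho y_t)^2+(1-\zeta^2)(\partial_\zeta y_t/\varrho)^2.
\end{align*}
The second term vanishes only if $\zeta=\pm1$, or if $\varrho\geq2$ and $\zeta\leq1/2$. In these cases, the first term is $1$. Compactness of $[1,2]\times[-1,1]$ thus gives $\|\nabla y_t\|\geq c$ everywhere.

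\emph{The tree.} Let $\rho_j\coloneqq2^{2j/(2+\nu)}$. Then $\rho_{j+1}\leq2\rho_j$, and the series $\sum\rho_j2^{-j}$, $\sum\rho_j^{-1}$, and $\sum2^j\rho_j^{-1-\nu}$ converge. Define
\begin{align*}
H(y)\coloneqq\int_y^\infty\psi(s+4)\psi(7-s)\,\mathrm ds,\qquad
Q_j(y)\coloneqq\rho_j\int_{y/\rho_j}^\infty\psi(s-2)\psi(7-s)\,\mathrm ds.
\end{align*}
Both are nonincreasing, with $H'=-1$ on $[-3,6]$ and $Q_j'=-1$ on $[3\rho_j,6\rho_j]$. Let $\Delta_0\coloneqq11$ and $\Delta_j\coloneqq2\Delta_{j-1}+10\rho_j$, so that $\Delta_j\leq C2^j$.

Halve $[K]$ repeatedly into dyadic blocks. For singletons, set $F_{\{t\}}\coloneqq H(y_t)$ and $U_{\{t\}}\coloneqq\alpha_t\,\bm z_t\bullet\bm x_t$. Let a block $B$ of size $2^j$ have left half $B'$ and right half $B''$, and let $t=\max B'$. Each $t\in[K-1]$ arises from exactly one block in this way. With the gate $\chi_t\coloneqq\psi(y_t/\rho_j-3)$, set
\begin{align*}
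F_B&\coloneqq(1-\chi_t)(F_{B'}+\Delta_{j-1})+\chi_tF_{B''}+Q_j(y_t)+Q_j(y_{\max B}),\\
U_B&\coloneqq(1-\chi_t)U_{B'}+\chi_tU_{B''}.
\end{align*}
Finally, let $P\coloneqq(1+\sum_t(-2-y_t)_+^2)^{1/2}$, $F\coloneqq F_{[K]}+P$, and $U\coloneqq U_{[K]}$.

(i) Induction gives $0\leq F_B\leq\Delta_j$ and $|U_B|\leq2$, and we have $P(\bm0)=1$. The functions $\chi_t$ and $Q_j(y_t)/\rho_j$ vary only where $\|\bm x_t\|\geq y_t\geq2\rho_j$. Their gradients in $\bm X$ are therefore bounded by $C/\rho_j$, and their Hessians by $C/\rho_j^2$. With $Z\coloneqq F_{B''}-F_{B'}-\Delta_{j-1}\in[-2\Delta_{j-1},0]$,
\begin{align}\label{recursion}
\nabla F_B=(1-\chi_t)\nabla F_{B'}+\chi_t\nabla F_{B''}+Z\nabla\chi_t+\nabla\big(Q_j(y_t)+Q_j(y_{\max B})\big).
\end{align}
Each level adds at most $C2^j/\rho_j$ to the gradient bound. These terms grow geometrically, so $\|\nabla F_B\|\leq C2^j/\rho_j$. The last two terms of \eqref{recursion} are then bounded by $C2^j/\rho_j$ and are Lipschitz with constant $C2^j/\rho_j^2$. Also $[\chi_t]_\nu\leq C\rho_j^{-\nu}$. By \eqref{interp},
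\begin{align*}
[\nabla F_B]_\nu\leq\max\{[\nabla F_{B'}]_\nu,[\nabla F_{B''}]_\nu\}+C2^j\rho_j^{-1-\nu},
\end{align*}
and these increments are summable. For $U_B$, each level adds at most $C/\rho_j$ to the gradient bound, and then to the Hessian bound. As a function of $\bm y=(y_t)$, $P$ has a $1$-Lipschitz gradient of norm at most $1$. Since the $y_t$ depend on separate variables, its gradient in $\bm X$ is bounded and Lipschitz as well. Now \eqref{interp} proves (i).

(ii) Regard $F$ as a function of $\bm y$. By \eqref{recursion} and $Z\leq0$, every contribution to every partial derivative is nonpositive. The same holds for $P$. Descend from $[K]$, moving to the left half when the gate is $0$ and to the right half when it is $1$.

If we meet a gate $\chi_t\in(0,1)$ in a block of size $2^j$, then $y_t\in(3\rho_j,4\rho_j)$ and $\partial_tF\leq Q_j'(y_t)=-1$. Otherwise, we reach a singleton $\{t\}$. A locked index has $y\leq1$, so $\chi_{K-1}=0$ and $t<K$. We therefore turned left at $\chi_t$, in a block of some size $2^j$, and $y_t\leq3\rho_j$. All later blocks on the path have maximum $t$. Their terms $H,Q_1,\dots,Q_{j-1}$ have slope $-1$ on intervals covering $[-3,3\rho_j]$. Thus either $\partial_tF\leq-1$, or $y_t<-3$ and $\|\nabla_{\bm y}P\|\geq1/\sqrt2$. In all cases $\|\nabla_{\bm y}F\|\geq1/\sqrt2$. Since $\|\nabla y_s\|\geq c$ for all $s$, (ii) follows.

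(iii) For a locked $s$, we have $y_s=\alpha_s\bm z_s\bullet\bm x_s-(1-\alpha_s)\|\bm x_s\|\leq1$. This formula also holds when $\bm z_s=\bm0$. In both cases $\chi_s=0$, each $Q_j(y_s)$ equals $Q_j(0)$, and $(-2-y_s)_+=(\|\bm x_s\|-2)_+$. The weight of a singleton $s>t$ contains the factor $\chi_{s-1}=0$, which proves the first claim. The singleton $t$ has the same weight in $F$ and $U$. Because $H'=-1$ on $[-2,2]$, and $\alpha_t=0$ for $\|\bm x_t\|\geq2$,
\begin{align*}
F_{\{t\}}+U_{\{t\}}=H\big(-(1-\alpha_t)\|\bm x_t\|\big).
\end{align*}
This does not involve $\bm z_t$, which proves the second claim.
\end{proof}

\subsection{Lower convergence bound}
\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $\epsilon\coloneqq S^{-1/\kappa}$ and $N\coloneqq\lceil\epsilon^{-v}\rceil$. Take a power of two $K\in[4\epsilon^{-1-u},8\epsilon^{-1-u})$, so that $NK\geq4S$. Let $D\coloneqq24(S+1)K$, and choose the $\bm z_t$ independently and uniformly on the unit sphere. Let $\bm X$ consist of $KD$ entries of $\epsilon^{-u}\W$, and define
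\begin{align*}
f_i(\W)\coloneqq c_0\epsilon^{1+u}\big(F(\bm X)+(1-N\mathbf 1[i=1])U(\bm X)\big).
\end{align*}
The coefficient of $U$ has mean $0$, mean absolute value at most $2$, and $\pp$-th absolute moment at most $2N^{\pp-1}$. Gradients scale by $c_0\epsilon$ and their H\"older constants by $c_0$. By Lemma \ref{lem:chain}(i), the problem belongs to $\mathcal F_\theta$ for a small constant $c_0>0$.

Let $Y_l$ count the occurrences of index $1$ in the first $l$ queries. Consider a simulated run in which query $l$ is answered with $\bm z_s=\bm0$ for all $s>Y_l$. Count the output as query $S+1$. Given the indices and the optimizer's random seed, query $l$ of this run is independent of all $\bm z_s$ with $s>Y_{l-1}$. Since $\E(\bm z_s\bullet\bm x)^2=\|\bm x\|^2/D$, each such $s$ fails to be locked there with probability at most $4/D$.

With probability at least $5/6$, none of these failures occurs. By Lemma \ref{lem:chain}(iii) and induction on $l$, the simulated run then equals the true run. Markov's inequality gives $\mathrm P(Y_S\geq K-1)\leq S/(N(K-1))\leq1/3$. Hence, with probability at least $1/2$, the index $K-1$ is locked at the output, and Lemma \ref{lem:chain}(ii) gives $\|\nabla f(\widehat\W)\|\geq c\epsilon$. By averaging, some fixed choice of $(\bm z_t)$ satisfies the first assertion. For the second, repeat the proof with $N=1$ and $\epsilon=S^{-1/(1+u)}$.
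\end{proof}

\section{Conclusion}
When $\nu$ and $\pp$ are known, the bound of \citet{iiduka} can be tuned to the minimax rate. When they are unknown, the same bound still yields every attainable exponent, provided that the schedule is built from a layout. The remaining losses therefore belong to Muon with a prescribed schedule, and no sharper analysis can remove them. We have not determined the best logarithmic factors, the best constant in Corollary \ref{cor:all}(i), or the effect of letting the momentum parameter tend to one.

\appendix
\section{Explicit Schedules}
\subsection{Power laws}\label{app:power}
Let $u_0,v_0\geq0$ and $\kappa_0\coloneqq1+u_0+v_0$. Consider
\begin{align*}
\eta_t=(t+1)^{-u_0/(1+u_0)},\qquad b_t=\big\lceil(t+1)^{v_0/(1+u_0)}\big\rceil.
\end{align*}
We show that the exponent of this schedule is exactly the right side of \eqref{rigid}. Here constants may also depend on $u_0$ and $v_0$.

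With $A\coloneqq T^{1/(1+u_0)}$, we have $A_T=\Theta(A)$, and $T$ steps use $\Theta(A^{\kappa_0})$ samples. Proposition \ref{prop:upper} bounds the error by $O((A^{-1}+A^{-u_0/u}+A^{-v_0/v})\log A)$.

Conversely, the step sizes are nonincreasing, so $k_j=\Theta(2^{(1+u_0)j})$ and $S_j=\Theta(2^{\kappa_0j})$. Lemma \ref{lem:ascent} with $j=J$ gives
\begin{align*}
a\leq J,\qquad ua\leq u_0J+O(1),\qquad va\leq v_0J+O(1),\qquad\kappa_0J\leq\log_2S+O(1).
\end{align*}
Dividing by $\log_2S$ shows that no larger exponent is attained.

\subsection{Decreasing batches for an unknown tail exponent}
Suppose that $\nu$ and $S$ are known. Let $S'\coloneqq S/(2+\ln S)$, and take
\begin{align*}
\eta_t=(t+1)^{-1/(1+\nu)},\qquad b_t=\lceil S'/(t+1)\rceil.
\end{align*}
For $T\leq S'$, the first $T$ steps use at most $S'(1+\ln T)+T\leq S$ samples. Proposition \ref{prop:upper} gives
\begin{align*}
R_\theta(S)\leq C\big(T^{-1/(1+u)}\log S+(T/S')^{1/v}\big).
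\end{align*}
The choice $T=\lfloor(S')^{(1+u)/\kappa}\rfloor$ enters only the analysis. It yields $R_\theta(S)=O((\log S)^{1+1/\kappa}S^{-1/\kappa})$ for every $\pp\in(1,2]$.

\end{document}
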